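\documentclass[aip,preprint]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{System size resonance without chaos: global dynamics of large Gaussian neural networks near criticality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the network $\dot x=-x+\sigma G\tanh(x)$, where $G$ is an $n\times n$ matrix of independent real centered Gaussian entries of variance $1/n$. Simulations by Wainrib and Garc\'ia del Molino showed that, slightly below $\sigma=1$, the probability of spontaneous activity peaks at an intermediate size, and suggested that this activity becomes chaotic as $n$ grows. We determine the global dynamics for large $n$. With probability tending to one, and simultaneously for all $\sigma\le 1+n^{-1/2+\eps}$, where $\eps>0$ is a small absolute constant, the following alternative holds. If no eigenvalue of $\sigma G$ has real part above one, every trajectory converges to zero. Otherwise a single limit cycle attracts Lebesgue almost every trajectory. This proves the resonance for the nonlinear network and gives the size at which activity stops. It also shows that the probability of chaos tends to zero uniformly in this range of $\sigma$.
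\end{abstract}

\maketitle

{\bf An infinite random neural network passes directly from rest to chaos when its disorder reaches a critical level. A finite network behaves differently: it can be active below that level, and it is most likely to be so at an intermediate size. This effect has been explained through the eigenvalues of the connectivity matrix. But eigenvalues only describe the onset of instability at rest. They do not exclude distant attractors, and they do not say what the unstable network does. We answer both questions for large networks with Gaussian weights and hyperbolic tangent response, from zero disorder through the critical window. With high probability the network is silent exactly when its rest state has no growing mode. When it is active, almost every initial condition leads to the same slow oscillation, even if many modes are growing.}

\section{Introduction}

The random neural network of Refs.~\onlinecite{amari,scs} is
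\begin{equation}\label{model}
\dot x=-x+\sigma G\phi(x),\qquad x\in\R^n,
\end{equation}
where $G$ has independent $\mathcal N(0,1/n)$ entries and, in this article, $\phi=\tanh$ acts on each coordinate. For $n=\infty$, mean field theory \cite{scs} predicts rest when $\sigma<1$ and chaos when $\sigma>1$.

Wainrib and Garc\'ia del Molino \cite{wg} found numerically that, for $\sigma$ just below $1$, the probability of spontaneous activity first rises and then falls with $n$. They also found that the share of chaos in this activity grows with $n$. Using the work of Bender \cite{bender}, they proved a resonance for the probability that a complex Gaussian matrix is linearly unstable. Three questions about \eqref{model} itself were left open.

(i) Does linear stability imply global stability? This is asserted in Ref.~\onlinecite{wg}, but it is false for individual matrices. The connectivity $\left(\begin{smallmatrix}3&-1\\9&-3\end{smallmatrix}\right)$ is nilpotent, yet it has an equilibrium $(s,3s)$ with $1<s<3$.

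(ii) Does linear instability produce sustained activity, rather than a nonzero equilibrium?

(iii) Is this activity chaotic when $n$ is large?

The rightmost eigenvalues of the real matrix $G$ are now well understood \cite{ap,cesx,rs}. Much less is known about the nonlinear flow. Routes to chaos that begin with a Hopf bifurcation, and the finite size shift of the onset of chaos, have been studied numerically \cite{doyon,engelken}. Rigorous mean field limits \cite{bag,touboul1} concern bounded times and typical initial conditions. Touboul \cite{touboul2} recently proved that, for fixed $\sigma<1$, equilibria at macroscopic distance from zero are exponentially unlikely. Such a count does not see cycles or chaos, nor the window $|\sigma-1|\approx n^{-1/2}$ where the resonance takes place. The Hopf theorem is not enough either: it is local in phase space, and at $\sigma=1$ the origin already has about $n^{1/4}$ unstable modes.

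We show that the answers are yes, yes and no, with probability tending to one. The results are stated in \textbf{section II}. The proof estimates the linear flow (\textbf{section III}), confines all trajectories to a small region (\textbf{section IV}), and describes the flow there (\textbf{section V}). We discuss the results in \textbf{section VI}.

\section{Probability of complex dynamics}

Let $\rho+i\omega$, with $\omega\ge0$, be the eigenvalue of $G$ with the largest real part. We write $|x|$ for the Euclidean norm, and ``w.h.p.'' for ``with probability tending to one as $n\to\infty$''.

\begin{theorem}\label{main}
There is an absolute constant $\eps>0$ such that, w.h.p., the following holds simultaneously for all $0<\sigma\le 1+n^{-1/2+\eps}$.

(i) If $\sigma\rho\le1$, the origin is globally asymptotically stable for \eqref{model}.

(ii) If $\sigma\rho>1$, then \eqref{model} has a hyperbolic attracting periodic orbit whose basin has full Lebesgue measure in $\R^n$. Its period is $(1+o(1))2\pi/\omega$, and $|x|^2/n=(1+o(1))(\sigma\rho-1)$ along it, uniformly in $\sigma$.
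\end{theorem}

Heuristically, a small state with nearly Gaussian coordinates feels the nonlinearity only as a common loss of gain, equal to $|x|^2/n$. All modes then compete for one resource, and the rightmost pair eliminates the others. The difficulty is to justify this for all initial conditions, including those that depend on $G$, and to a precision finer than the gap between the two leading pairs.

As in Ref.~\onlinecite{wg}, we classify the dynamics by the maximal Lyapunov exponent $\Lambda=\limsup_{t\to\infty} t^{-1}\log\|\partial x(t)/\partial x(0)\|$, where $x(0)$ is independent of $G$ and has a density. Spontaneous activity means $\Lambda\ge0$, and chaos means $\Lambda>0$. Put
\[
\gamma_n=\tfrac12\big(\log n-5\log\log n-\log(2\pi^4)\big),\qquad
n_c(\sigma)=\frac{\log(1/(1-\sigma))}{4(1-\sigma)^2}.
\]

\begin{corollary}\label{cor}
As $n\to\infty$, uniformly in $0<\sigma\le1+n^{-1/2+\eps}$,
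\[
\P[\Lambda>0]\to0,\qquad
\P[\Lambda\ge0]=1-\exp\Big(-\tfrac12e^{\gamma_n-\sqrt{4n\gamma_n}\,(1/\sigma-1)}\Big)+o(1).
\]
Fix $\delta>0$ and let $\sigma\to1^-$ and $n\to\infty$. Then $\P[\Lambda\ge0]\to1$ if $n\le(1-\delta)n_c(\sigma)$, and $\P[\Lambda\ge0]\to0$ if $n\ge(1+\delta)n_c(\sigma)$. As $\sigma\to1^-$, the size that maximizes $\P[\Lambda\ge0]$ tends to infinity and the maximum tends to one.
\end{corollary}

We use the following known facts. The points
\[
\sqrt{4n\gamma_n}\,(\re\lambda-1)-\gamma_n+i(n\gamma_n)^{1/4}\im\lambda,
\]
where $\lambda$ runs over the eigenvalues with $\im\lambda\ge0$, converge to a Poisson process of intensity $\pi^{-1/2}e^{-x-y^2}$ on the upper half-plane. Their largest real part has limiting distribution function $\exp(-e^{-t}/2)$ \cite{ap,cesx}. The spectral radius is w.h.p.\ at most $1+\sqrt{\log n/n}$, and the largest real eigenvalue is $1+O(n^{-1/2})$ in probability \cite{rs}. Hence, with $g=n^{-1/2}/\log n$, we have w.h.p.
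\begin{equation}\label{edge}
\rho-1\sim\sqrt{\frac{\log n}{8n}},\qquad \omega\ge\frac{n^{-1/4}}{\log n},\qquad \|G\|\le3,
\end{equation}
and all eigenvalues other than the simple pair $\rho\pm i\omega$ have real part at most $\rho-4g$.

\begin{proof}[Proof of Corollary \ref{cor}]
In case (i) of the theorem $\Lambda=\sigma\rho-1$, and in case (ii) $\Lambda=0$ almost surely. The first two claims follow from the limit law of $\rho$. The cutoff follows because $8n(1-\sigma)^2/\log n\to1$ at $n=n_c(\sigma)$. Finally, for fixed $n$ and all $\sigma\le1$ we have $\P[\Lambda\ge0]\le\P[\|G\|\ge1]<1$, so the maximizing size cannot stay bounded.
\end{proof}

\emph{Conventions.} We write $X\prec Y$ if $X\le n^{C\eps}Y$ for large $n$, with $C$ an absolute constant; $\eps$ is chosen last. We set $q=|x|^2/n$, and $P_U$ is the orthogonal projection on $U$. We assume $\sigma\ge1/4$, since otherwise $\|G\|\le3$ makes $|x|$ decay exponentially. The Sudakov--Fernique, Bernstein and Hanson--Wright inequalities are used in their standard forms \cite{vershynin}.

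\section{Extreme eigenvalues and the linear flow}

From now on $S$ and $T$ denote powers of two. Let $T_*$ and $T_1$ be the largest ones below $n^{1/2-\eps}$ and $\sqrt n/\log n$ respectively. For $T\le T_1$, let $V_T$ and $W_T$ be the real spectral subspaces of $G$ and $G^\top$ for the eigenvalues with $\re\lambda>1-n^\eps/T$. They decrease with $T$, and $V_1=W_1=\R^n$. Let $\Pi$ be the spectral projection for $\rho\pm i\omega$, and let $M_t=e^{t(G-1)}$. Put $r_0=\frac1{20}\sqrt{\log n/n}$ and $r_1=n^{-1/2}\log^2n$.

\begin{lemma}\label{count}
W.h.p., for all $z$ with $|z|\le20$ and $\re z=1+\delta\ge\rho-3g$, and all $\Delta\ge r_1$:

(a) the disc $D(z,r_0)$ contains $O(1)$ eigenvalues, $D(z,\Delta)$ contains $O(n\Delta^2)$, and the half-plane $\re\lambda>1-\Delta$ contains $O(n\Delta^{3/2})$;

(b) the sum of $n^{-1}|z-\lambda|^{-2}$ over the eigenvalues of this half-plane outside $D(z,r_0)$ is at most $\log(1+\Delta/\delta)+o(\log n)$, and those in $D(z,r_1)$ contribute $o(\log n)$.
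\end{lemma}

\begin{proof}
Write $s=\sqrt n\lambda=x+iy$ and $e_m(s)=\sum_{j\le m}s^j/j!$. The $k$-point correlation function in the open upper half-plane is \cite{sw}
\[
\big|\mathrm{Pf}\big[(s'_a-s'_b)\,e_{n-2}(s'_as'_b)\big]_{a,b\le2k}\big|\ \prod_{j\le k}\frac{e^{y_j^2-x_j^2}\,\mathrm{erfc}(\sqrt2y_j)}{\sqrt{2\pi}},
\]
where $s'=(s_1,\bar s_1,\dots,s_k,\bar s_k)$. Suppose that the points lie within distance $L$ of a real number $c$, and let $v(s)=(s^j/\sqrt{j!})_{j\le n-2}$. The entries of the Pfaffian are the symplectic products of the vectors $(L^{-1/2}(s-c)v(s),L^{1/2}v(s))$, whose squared norms are at most $2Le_{n-2}(|s|^2)$. By the Gram--Hadamard inequality, the correlation function is at most
\[
\prod_{j\le k}\min\Big(L,\frac{L}{\pi y_j}\Big)\,e^{-|s_j|^2}e_{n-2}(|s_j|^2).
\]

Tile the upper half-plane by squares of side $\ell=(\log n)^{3/5}$, in rows $j=0,1,\dots$, and take $L=(j+2)\ell$. The number of points in a square then has factorial moments bounded by those of a Poisson variable. Its mean is $(1+2/j)\ell^2/\pi$ for $j\ge1$, and $2\ell^3$ for $j=0$. Since $\ell^2\gg\log n$, w.h.p.\ every count is at most $1+o(1)$ times this mean. Where $|\lambda|\ge1+5r_0$ we have $e^{-|s|^2}e_{n-2}(|s|^2)\le n^{-1/9}$, so w.h.p.\ no square has ten points in that region. This region contains $D(z,r_0)$ and no positive real eigenvalue.

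The real eigenvalues have mean density $O(\sqrt n)$ \cite{eks}. By Markov's inequality at dyadic radii, w.h.p.\ at most $nr^2(\log n)^{-1/4}$ of them lie in $[1-r,1+r]$, for every $r\ge r_0$. With the bound on the spectral radius, this proves (a).

In (b), the real eigenvalues contribute $O((\log n)^{3/4})$. The squares meeting $D(z,r_1)$ contribute $O(\ell^3/\log n+\ell+\log\log n)$. The other squares give a Riemann sum, which is at most
\[
\frac1\pi\int_{1-\Delta}^1\int_\R\frac{dy\,dx}{(1+\delta-x)^2+y^2}+o(\log n)=\log(1+\Delta/\delta)+o(\log n).\qedhere
\]
\end{proof}

We next use the real Schur decomposition \cite{edelman}. Condition on the spectrum, and list the real eigenvalues and conjugate pairs in any order; the Jacobian does not depend on the order. Then $G$ is orthogonally similar to a block upper triangular matrix. The entries above the diagonal blocks are independent $\mathcal N(0,1/n)$ variables, independent of these blocks. A pair $x\pm iy$ has the block $\left(\begin{smallmatrix}x&b\\-c&x\end{smallmatrix}\right)$ with $bc=y^2$, and $u=|b-c|$ has density proportional to $u(u^2+4y^2)^{-1/2}e^{-nu^2/2}$. We use only polynomially many orderings, so we may assume that $u\le Cr_0$ for every block. A \emph{section} of $G$ is the square submatrix formed by consecutive blocks.

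\begin{lemma}\label{res}
W.h.p., for all $S\le T_1$ and all $z$ as in Lemma \ref{count} at distance at least $g$ from the spectrum,
\begin{equation}\label{resolvent}
\|(z-G)^{-1}P_{V_S}\|\prec\delta^{-1}\big(1+1/(S\delta)\big)^{1/2}.
\end{equation}
Moreover, let polynomially many sections $H$ and discs $D(z_0,\varrho)$ be chosen as functions of the spectrum, with $z_0$ as in Lemma \ref{count}, $\varrho\ge r_1$, and no eigenvalue of $H$ in the disc. Then w.h.p.\ $\|(z-H)^{-1}\|\le n^C$ on $D(z_0,\varrho/2)$ for each of them.
\end{lemma}

\begin{proof}
We use the product structure known from the study of eigenvector overlaps \cite{overlaps}. Let $H$ be a section with diagonal blocks $B_j$, and put $w_j=n^{-1}\|(z-B_j)^{-1}\|_F^2$. Let $\xi$ be a vector of independent $\mathcal N(0,1/n)$ entries, and solve $(z-H)v=\xi$ by back substitution. This gives $1+|v|^2=\prod_j(1+\chi_j)$. Given the earlier steps, $\chi_j$ is a nonnegative Gaussian quadratic form of mean $w_j$. Hence its conditional moments satisfy
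\[
\E(1+\chi_j)^p\le\E e^{p\chi_j}\le(1-2pw_j)^{-1/2}\quad\text{if }2pw_j<1,
\]
and always $\E(1+\chi_j)^p\le(Cp(1+w_j))^p$. In the other direction, keeping only the top singular direction gives $\E_\xi|v|^{2p}\ge(cp\|(z-H)^{-1}\|^2/n)^p$.

For a pair $\lambda,\bar\lambda$ we have
\[
nw_j=|z-\lambda|^{-2}+|z-\bar\lambda|^{-2}+u^2|z-\lambda|^{-2}|z-\bar\lambda|^{-2}.
\]
Take $H=G|_{V_S}$. There are $O(1)$ blocks with an eigenvalue in $D(z,r_0)$. They have $w_j\le(\log n)^C$, and they occur only if $\delta\le r_1$. All other blocks have $w_j\le C/(n\delta^2)$. By Lemma \ref{count}(b), the sum $\Sigma$ of their $w_j$ is at most $\log(1+n^\eps/(S\delta))+o(\log n)$.

Choose $p=c\eps n\delta^2$, which is at least $c'\eps\log n$. Then $\E(1+|v|^2)^p\le(n^\eps e^{(1+\eps)\Sigma})^p$. By Markov's inequality, $\|(z-H)^{-1}\|^2\prec\delta^{-2}e^{\Sigma}$ outside an event of probability $n^{-\eps p}$. A polynomially fine net in $z$ and the resolvent identity give \eqref{resolvent}. The second claim is the same argument with $\varrho$ in place of $\delta$, since then $\Sigma\le C\log n$.
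\end{proof}

\begin{proposition}\label{lin}
W.h.p., for all $S,T\le T_1$:

(a) $\dim V_T=\dim W_T\prec nT^{-3/2}$, and $\int_0^{T_*}n^{-1}|\tr GM_t|\,dt=o(1)$;

(b) $\|M_tP_{V_S}\|\prec(1+t/S)^{1/2}$ for $0\le t\le T_1$, and $\|M_t-P_{V_T}M_tP_{W_T}\|\le n^{-20}$ for $T\le t\le T_1$;

(c) the matrices $X=\Pi$ and $X=e^{2gt}e^{t(G-\rho)}(1-\Pi)$, for $t\ge T_1$, satisfy $\|XP_{V_S}\|\prec(\sqrt n/S)^{1/2}$ and $\|X-P_{V_{T_1}}XP_{W_{T_1}}\|\le n^{-20}$.
\end{proposition}

\begin{proof}
(a) Lemma \ref{count}(a) gives the dimensions. It also bounds the integrand by $C(1+t)^{-3/2}$. By the circular law \cite{tv}, the integrand tends to zero on bounded intervals.

(b) It suffices to treat $t<1$ and $T\le t<2T$. If $t<1$ or $T\le n^\eps/3$, there is nothing to localize, because $V_T=W_T=\R^n$. In that case $\|M_t\|\prec1$, by Cauchy's formula on a rectangle with right side $\re z=1+n^{-\eps}$.

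Otherwise put $H=G|_{V_S}$, $\delta=1/T$ and $\varrho=n^\eps\delta$. For a large integer $m=m(\eps)$, write
\[
e^{t(H-1)}=\frac{m!}{2\pi i\,t^m}\int_{\re z=1+\delta}e^{t(z-1)}(z-H)^{-m-1}\,dz.
\]
The part $|\im z|\ge10$ is $O(t^{-m})$, which is negligible. Cut the rest into segments of length $\delta$ centered at $z_a=1+\delta+ia\delta$, and let $K_a$ be their contributions. Cauchy's estimate for derivatives and \eqref{resolvent} give $\|K_a\|\prec(1+t/S)^{1/2}$.

Let $U_a$ and $U_a'$ be the real spectral subspaces of $H$ and $H^\top$ for $D(z_a,\varrho)$ and its mirror image. The map induced by $H$ on $U_a^\perp$ is a section with no eigenvalue in this disc. Lemma \ref{res} and Cauchy's estimate therefore give
\[
\|(1-P_{U_a})K_a\|\le C_mn^C(t\varrho)^{-m}\le n^{-30}.
\]
The same holds for $K_a(1-P_{U'_a})$. So, up to a negligible error, $e^{t(H-1)}=\sum_aP_{U_a}K_aP_{U'_a}$. For $S=1$ we have $U_a\subset V_T$ and $U_a'\subset W_T$, which proves the second claim.

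For the first claim, it remains to show that $\|\sum_aP_{U_a}\|\prec1$, and likewise for $U'_a$. The space $U_a+U_b$ has dimension $O(n\varrho^2)$. In its Schur form, the Gaussian part thus has norm $O(\varrho)$, with overwhelming probability. Consequently $H-1$ is within $O(\varrho)$ of a skew-symmetric matrix on $U_a+U_b$. On $U_a$, it is within $O(\varrho)$ of a skew-symmetric $J_a$ with spectrum in $\{\pm ia\delta\}+O(\varrho)$. For unit vectors $u\in U_a$ and $v\in U_b$, this gives
\[
\langle J_au,v\rangle+\langle u,J_bv\rangle=O(\varrho).
\]
This is a Sylvester equation for $P_{U_a}P_{U_b}$. Its coefficients are normal, and their spectra are separated by $\big||a|-|b|\big|\delta-O(\varrho)$. Hence $\|P_{U_a}P_{U_b}\|\le Cn^\eps/(1+\big||a|-|b|\big|)$, and $\|\sum_aP_{U_a}\|\le\max_a\sum_b\|P_{U_a}P_{U_b}\|\prec1$. The transposed Schur form has the same structure, so the argument also applies to $U'_a$.

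(c) For $\Pi$, integrate the resolvent on the circles of radius $g$ around $\rho\pm i\omega$. For the other matrix, repeat the proof of (b) on the line $\re z=\rho-2g$, with segments of length $1/T_1$ and $\varrho=n^\eps/T_1$. Cauchy's estimate is now applied on discs of radius $g$. It costs a factor $(tg)^{-m}\le(2\log^2n)^m\prec1$.
\end{proof}

These bounds suggest norms in which slow directions are cheap. For $T\le T_*$ put
\[
A_T=\Big(\sum_{S\le T}S^{3/2}P_{V_S}\Big)^{1/2},\quad B_T=\Big(\sum_{S\le T}S^{3/2}P_{W_S}\Big)^{1/2},\quad [x]_T=|A_T^{-1}x|.
\]
We decompose $x=\sum_{S\le T}x_S$, where $x_S=(P_{V_S}-P_{V_{2S}})x$ for $S<T$ and $x_T=P_{V_T}x$. Then
\begin{equation}\label{scales}
|x_S|\le CS^{3/4}[x]_T,\qquad [v]_T\le S^{-3/4}|v|\quad(v\in V_S).
\end{equation}
Since $GV_S\subset V_S$, Proposition \ref{lin}(b) gives
\begin{equation}\label{smooth}
[GM_tx]_T\prec(1+t)^{-1}|B_Tx|,\qquad0\le t\le T.
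\end{equation}

\section{Confinement of all trajectories}

\subsection{No macroscopic activity}

\begin{proposition}\label{global}
There is an absolute $a>0$ such that w.h.p., for all $\sigma\in[\frac14,1+n^{-1/4}]$, every trajectory of \eqref{model} visits the ball $|x|\le n^{1/2-a}$.
\end{proposition}

The idea is to show that the set of persistently active trajectories has small Gaussian width. On such a set $G$ acts almost isometrically, and cannot make up for the loss caused by $\phi$. The set depends on $G$. We remove this dependence by resampling a few rows, in the spirit of Gaussian conditioning \cite{bolthausen}, and we treat the change as an external input.

\begin{proof}
Let $r=n^{-b}$, $\theta=r^{13}$ and $L=\theta^{-2}$, where $b>0$ is a small absolute constant.

\emph{Step 1: slow vectors have no gaps} (compare Refs.~\onlinecite{nogaps,sst}). Outside an event of probability $e^{-\sqrt n}$, we have $\|G\|\le3$ and
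\begin{equation}\label{nogap}
|v|\le Cr^{-4}\big(|v_I|+|(G-1)v|\big)\quad\text{for all }v\text{ and all }|I|\ge r^2n/2.
\end{equation}
Indeed, let $|I|=\alpha n=\lceil r^2n/2\rceil$, and let $B$ be the restriction of $G-1$ to $\R^{I^c}$. For a unit vector $e\in\R^{I^c}$,
\[
d(e)=\min\{|Bv|:\langle v,e\rangle=1\}
\]
is the distance from the shifted Gaussian vector $Be$ to an independent subspace of codimension at least $|I|$. So $\P[d(e)\le t\sqrt\alpha]\le(Ct)^{|I|}$. A uniformly random $e$ has overlap at least $\sqrt\alpha$ with the lowest singular vector of $B$ with probability at least $e^{-C|I|}$. Hence the least singular value of $B$ is below $t\alpha$ with probability at most $(C't)^{|I|}$. Take $t=c\alpha$ and sum over $I$ to get \eqref{nogap}.

\emph{Step 2: widths.} For a path $f$ on $[-L,0]$, put $\|f\|_\theta^2=\int e^{2\theta t}|f|^2dt$. Let $f_j\in\R^n$, $j\ge0$, be the coefficients of $e^{\theta t}f$ in the orthonormal cosine basis. With independent standard Gaussian vectors $\xi_j$, define
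\[
\mathcal W(\mathcal S)=\E_\xi\sup_{f,f'\in\mathcal S}\sum_j\langle\xi_j,f_j-f'_j\rangle,\qquad\mathcal W(\emptyset)=0,
\]
and similarly for sets of vectors. Let $\mathcal U(\mathcal E,R)$ be the set of paths in a subspace $\mathcal E$ with $\int(|u|^2+|\dot u|^2)\le R^2$. Such paths satisfy $\sum(1+j)^2|u_j|^2\le CL^2R^2$. So $\mathcal U(\mathcal E,R)$ has width at most $CLR\sqrt{\dim\mathcal E}$, and the modes $j\ge m$ contribute at most $CLR\sqrt{\dim\mathcal E/m}$.

For a set $\mathcal U$ of inputs, let $\mathcal S=\mathcal S(G,\mathcal U)$ be the set of paths such that, on $[-L,0]$,
\[
\dot x+x=\sigma(G\phi(x)+u),\qquad|x|,|\dot x|\le8\sqrt n,\qquad|\phi(x)|\ge r\sqrt n,
\]
for some $u\in\mathcal U$ and some $\sigma\in[\frac14,1+n^{-1/4}]$. Let $\mathcal S_0=\{\phi(x(0)):x\in\mathcal S\}$. Let $\Omega(s)$ be the supremum of $\E\mathcal W(\phi(\mathcal S))$ over deterministic sets $\mathcal U$ of width at most $s$. We always have $\mathcal W(\phi(\mathcal S))\le r^{-C}n$, so events of probability $e^{-\sqrt n}$ can be ignored.

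\emph{Step 3: contraction.} Take $x,x'\in\mathcal S$, with parameters $(\sigma,u)$ and $(\sigma',u')$. Put $v=x-x'$ and $f=\phi(x)-\phi(x')$. Then
\[
v+\dot v=\sigma(Gf+h),\qquad\|h\|_\theta\le\|u-u'\|_\theta+C\sqrt{nL}\,|\sigma-\sigma'|.
\]
Integration by parts gives
\[
\sigma^2\|Gf+h\|_\theta^2+e^{-2\theta L}|v(-L)|^2=(1-2\theta)\|v\|_\theta^2+\|\dot v\|_\theta^2+|v(0)|^2.
\]
The secant slopes of $\phi$ lie in $[0,1]$, so $|v|^2\ge|f|^2+|v-f|^2$. The set $I=\{i:|x_i(t)|\ge r/2\}$ has at least $r^2n/2$ elements, and on it these slopes are at most $1-cr^2$. So $|v_I|\le Cr^{-2}|v-f|$. Also
\[
(G-1)v=G(v-f)+(\sigma^{-1}-1)v+\sigma^{-1}\dot v-h.
\]
If $\sigma\ge1-r^5$, then \eqref{nogap} yields $|v-f|^2+|\dot v|^2+|h|^2\ge cr^{12}|v|^2\ge10\theta|v|^2$. If $\sigma<1-r^5$, the factor $\sigma^2$ provides the gain instead. In both cases
\[
\|f\|_\theta^2+\tfrac12|v(0)|^2\le(1-2\theta)^2\|Gf\|_\theta^2+C\theta^{-1}\|h\|_\theta^2+2e^{-2\theta L}|v(-L)|^2.
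\]
By the Sudakov--Fernique inequality,
\begin{equation}\label{sf}
\max\big(\mathcal W(\phi(\mathcal S)),\tfrac12\mathcal W(\mathcal S_0)\big)\le(1-2\theta)\mathcal W(G\phi(\mathcal S))+r^{-C}(\mathcal W(\mathcal U)+\sqrt n).
\end{equation}

\emph{Step 4: resampling.} Let $G'$ be an independent copy of $G$, let $\mathcal E$ be a subspace independent of both, and set $\tilde G=G-P_{\mathcal E}(G-G')$. Given $\mathcal E$, the matrix $\tilde G$ has the law of $G$ and is independent of $P_{\mathcal E}G$. A solution for $G$ is a solution for $\tilde G$ with the additional input $P_{\mathcal E}(G-G')\phi(x)$.

Take $m=\lceil\sqrt n\rceil$, $\Xi=(\xi_0,\dots,\xi_{m-1})$, and $\mathcal E$ the span of these vectors. The modes $j\ge m$ contribute at most $s_0=r^{-C}n^{3/4}$ to $\mathcal W(G\phi(\mathcal S))$. For $j<m$, write $\langle\xi_j,Gf_j\rangle=\langle G^\top\xi_j,f_j\rangle$, and use the inclusion
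\[
\mathcal S(G,\mathcal U)\subset\mathcal S\big(\tilde G,\ \mathcal U+\mathcal U(\mathcal E,C\sqrt{nL})\big).
\]
The added inputs have width at most $s_0$. Given $(\Xi,\tilde G)$, the set on the right is fixed. The vectors $G^\top\xi_j$ are then jointly Gaussian, with covariance at most $\|\Xi\|^2/n$ times the identity. Since $\E\|\Xi\|\le\sqrt n+\sqrt m$, we get
\[
\E\mathcal W(G\phi(\mathcal S))\le(1+\sqrt{m/n})\,\Omega(s+s_0)+s_0\quad\text{when }\mathcal W(\mathcal U)\le s.
\]
With \eqref{sf}, this gives $\Omega(s)\le(1-\theta)\Omega(s+s_0)+r^{-C}(s+s_0)$. Iterate $\lceil\theta^{-1}\log n\rceil$ times and use \eqref{sf} once more. We obtain
\begin{equation}\label{width}
\E\mathcal W(\mathcal S_0)\le r^{-C}\big(\mathcal W(\mathcal U)+n^{3/4}\big).
\end{equation}

\emph{Step 5: conclusion.} Consider the event that $\|G\|\le3$ and that, for some $\sigma$, some trajectory satisfies $|\phi(x)|\ge r\sqrt n$ at all large times. On this event, let $x(0)$ be a point of maximal norm in its $\omega$-limit set. The complete trajectory through $x(0)$ belongs to $\mathcal S(G,\{0\})$. At time zero $\langle x,\dot x\rangle=0$, so $\sigma|G\phi(x)|\ge|x|$. Moreover $|x|^2-|\phi(x)|^2\ge cr^4|I|\ge c'r^6n$. Thus $y=\phi(x(0))$ satisfies
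\[
|Gy|\ge|y|+cr^6\sqrt n.
\]

Now let $\mathcal E$ be an independent uniformly random subspace of dimension $k=\lceil n^{3/4}\rceil$. Given $G$ in the above event, Markov's inequality shows that two things hold together with probability at least $1/2$. First, the input $P_{\mathcal E}(G-G')\phi(x)$ lies in $\mathcal U=\mathcal U(\mathcal E,C\sqrt{kL})$. Second, $|P_{\mathcal E}Gy|\ge\sqrt{k/n}\,|Gy|-C$. When they hold,
\[
D:=\sup_{y\in\mathcal S_0(\tilde G,\mathcal U)\cup\{0\}}\big(|P_{\mathcal E}Gy|-\sqrt{k/n}\,|y|\big)\ge cr^6n^{3/8}.
\]
The matrix deviation inequality \cite{vershynin} states that, for a $k\times n$ standard Gaussian matrix $X$ and any fixed set of vectors $y$,
\[
\E\sup_y\big||Xy|-\sqrt k|y|\big|\le C\,\E\sup_y|\langle\xi_0,y\rangle|.
\]
Apply it given $(\mathcal E,\tilde G)$. As $\mathcal W(\mathcal U)\le r^{-C}n^{3/4}$, \eqref{width} gives $\E D\le r^{-C}n^{1/4}$. Our event therefore has probability at most $r^{-C}n^{-1/8}$, which tends to zero if $b$ is small.

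So w.h.p.\ every trajectory has a time, say $0$, at which $|x|\le5\sqrt n$ and $|\phi(x)|\le r\sqrt n$. Let $J=\{i:|x_i(0)|\ge1\}$ and $z(t)=x(t)-e^{-t}x_J(0)$. Then $\sqrt{|J|}+|z(0)|\le Cr\sqrt n$ and $|\phi(x)|\le|z|+\sqrt{|J|}$. By Gronwall's lemma, $|z(t)|\le Ce^{4t}r\sqrt n$. At $t=\frac15\log(1/r)$ we get $|x|\le Cr^{1/5}\sqrt n$, and we take $a=b/6$.
\end{proof}

\subsection{Descent to the critical scale}

Let $\xi$ be a standard Gaussian variable and put $\kappa(q)=1/\E\phi'(\sqrt q\,\xi)$. This function is smooth on $[0,\infty)$, and $\kappa(q)=1+q+O(q^2)$. Multiplying the vector field by $\kappa(q)/\sigma$ leaves the orbits unchanged and gives
\begin{equation}\label{model2}
\dot x=(G-\mu)x+GE(x),\qquad\mu=\kappa(q)/\sigma,\qquad E(x)=\kappa(q)\phi(x)-x.
\end{equation}
Let $T_0$ be the largest power of two below $n^{a/2}$. For $T_0\le T\le T_*$ put
\[
k=\lceil nT^{-8/5}\rceil,\qquad R_T=\sqrt n\,T^{-5/4+1/100}.
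\]
Let $N_T(x)$ be the Euclidean norm of the $k$ coordinates of $x$ with largest modulus. A vector is \emph{sparse} if it has at most $k$ nonzero coordinates.

\begin{lemma}\label{haar}
W.h.p., for all these $T$:

(a) $N_T(x)\prec[x]_T$ for all $x$, and $|B_Ty|\prec|y|$ for sparse $y$;

(b) $N_T(GM_ty)\le a_T(t)|y|$ for sparse $y$ and $t\le T$, where $\int_0^Ta_T=o(1)$;

(c) if $[x]_T\le R_T$, then $E(x)=F+y$, where $y$ is sparse and
\[
|y|\le2\min(1,|x|_\infty^2)N_T(x),\qquad|B_TF|\prec T^{-1/20}[x]_T+n^{-10}.
\]
\end{lemma}

\begin{proof}
Replace $G$ by $OGO^\top$, with $O$ an independent Haar orthogonal matrix, and condition on $G$. Each estimate below involves $O$ on a fixed subspace of dimension at most three. On such a subspace, a matrix $\Gamma$ with independent $\mathcal N(0,1/n)$ entries has polar decomposition $O\Sigma$, with independent factors. Moreover $\P[\|\Sigma-1\|\le n^{-100}]\ge n^{-C}$. Tail bounds for $\Gamma$ therefore pass to $O$, at the price of a factor $n^C$ and a negligible additive error.

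Let $M$ be one of the matrices $P_{V_S}$, $P_{W_S}$, $GM_t$. Apply the Hanson--Wright inequality, with a union bound over polynomially fine nets of sparse unit vectors $y,y'$ and of times $t$. This gives
\[
\big|\langle y',My\rangle-n^{-1}\tr M\,\langle y',y\rangle\big|\prec\big(\sqrt k\|M\|_F+k\|M\|\big)/n.
\]
For the projections we get $|P_{V_S}y|^2+|P_{W_S}y|^2\prec S^{-3/2}+k/n$. So $|A_Ty|+|B_Ty|\prec1$, which proves (a) by duality. By Proposition \ref{lin}, $\|GM_t\|\prec(1+t)^{1/2}$ and $\|GM_t\|_F\prec\sqrt n(1+t)^{-1/4}$. The time integral of the right side is then $\prec T^{3/4-4/5}+T^{3/2-8/5}$. The trace term is handled by Proposition \ref{lin}(a), and (b) follows.

For (c), let $h=T^{-2/5}$. Let $f(s)=s-\phi(s)$ on $[-h,h]$, extended by constants, so that $f$ is $h^2$-Lipschitz. Put $d(q)=\E f'(\sqrt q\,\xi)$ and $F_0(x)=f(x)-d(q)x$. For fixed $u,u',v$, the quantity $\langle\Gamma v,f(\Gamma u)-f(\Gamma u')\rangle$ is a sum of $n$ independent terms of subexponential norm at most $Ch^2|v||u-u'|/n$. By Gaussian integration by parts, its mean is $\langle v,d(q(u))u-d(q(u'))u'\rangle$. Bernstein's inequality and nets give, for all $u,u'\in V_S$ and $v\in W_{S'}$ of norm at most $n$,
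\[
|\langle v,F_0(u)-F_0(u')\rangle|\prec h^2(S^{-3/4}+S'^{-3/4})|v||u-u'|+n^{-20}.
\]
Write $F_0(x)=\sum_S\big(F_0(P_{V_S}x)-F_0(P_{V_S}x-x_S)\big)$. For a unit vector $e$, split $B_Te$ into pieces in $W_{S'}$ of norm at most $CS'^{3/4}$. Summing with \eqref{scales} gives $|B_TF_0(x)|\prec h^2T^{3/4}[x]_T+n^{-19}$, and $h^2T^{3/4}=T^{-1/20}$.

Now let $[x]_T\le R_T$. Then $q\le CT^{-49/50}$, so $|1-1/\kappa(q)-d(q)|\le\P[\sqrt q|\xi|>h]\le n^{-20}$. Up to a negligible vector, $E(x)$ thus equals $-\kappa F_0(x)+y$, with $y=-\kappa(x-\phi(x)-f(x))$. The vector $y$ is supported where $|x_i|>h$, and $|y_i|\le2\min(|x_i|,|x_i|^3)$. It is sparse, because otherwise $N_T(x)\ge h\sqrt k\ge\sqrt n\,T^{-6/5}$, which contradicts (a).
\end{proof}

\begin{proposition}\label{descent}
W.h.p., for all $\sigma\in[\frac14,1+n^{-1/2+\eps}]$, every trajectory satisfies $\limsup_{t\to\infty}[x(t)]_{T_*}\prec n^{-1/8}$.
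\end{proposition}

\begin{proof}
Let $\vartheta=n^{-C_1\eps}$, with $C_1$ a large absolute constant. We use the norm $Z_T=\vartheta[\cdot]_T+N_T$, which satisfies $Z_T\prec[\cdot]_T\prec Z_T$. If $Z_T(x)\le\vartheta R_T$, then
\begin{equation}\label{kernel}
Z_T(GM_tE(x))\le b_T(t)Z_T(x)+n^{-9}\quad(t\le T),\qquad\int_0^Tb_T=o(1).
\end{equation}
Indeed, split $E(x)=F+y$. By \eqref{smooth}, the term $F$ contributes $\prec(1+t)^{-1}T^{-1/20}\vartheta^{-1}$ to $b_T$. The term $y$ contributes $\prec\vartheta(1+t)^{-1}$ through the first part of the norm, and $2a_T(t)$ through the second. We choose $C_1$ first and then $\eps$ so that all three integrals are $o(1)$.

Next let $T/2\le s\le T$ and $S_0\le T$. Write $x=P_{V_{S_0}}x+\sum_{S<S_0}x_S$. By Proposition \ref{lin}(b) and \eqref{scales},
\[
Z_T(M_sx)\prec(T/S_0)^{1/2}T^{-3/4}|x|+(S_0/T)^{1/4}[x]_T.
\]
Taking $S_0\asymp n^{-C_2\eps}T$, with $C_2$ large, we get
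\begin{equation}\label{interp}
Z_T(M_sx)\le o(1)Z_T(x)+n^{C\eps}T^{-3/4}|x|.
\end{equation}

Suppose that a solution of \eqref{model2} has $Z_T\le\vartheta R_T$ on $[t-T,t]$. For $s\le T$, Duhamel's formula reads
\[
x(t)=m(s)M_sx(t-s)+\int_0^sm(u)GM_uE(x(t-u))\,du,\qquad m(s)=e^{\int_{t-s}^t(1-\mu)}.
\]
Since $\sigma\le1+1/T$, we have $\mu\ge1-1/T+q/4$. So $m(s)\le e\exp(-\frac14\int_{t-s}^tq)$, and therefore $\int_0^Tm(s)^2q(t-s)\,ds\le2e^2$. Hence some $s\in[T/2,T]$ has $m(s)|x(t-s)|\le C\sqrt{n/T}$. For this $s$, \eqref{kernel} and \eqref{interp} give
\begin{equation}\label{step}
Z_T(x(t))\le\tfrac14\sup_{[t-T,t]}Z_T(x)+Y_T,\qquad Y_T=n^{C\eps}\sqrt n\,T^{-5/4}.
\end{equation}

For small $\eps$ we have $Y_T=o(\vartheta R_T)$. By continuity, if $Z_T\le\vartheta R_T/2$ on some interval of length $T$, this bound persists forever and $\limsup Z_T\le2Y_T$. As $Z_{2T}\le Z_T$, the same hypothesis then holds at scale $2T$.

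To start the induction, use Proposition \ref{global} to choose the origin of time so that $|x(0)|\le n^{1/2-a}$. For $t\le T_0$ we have $Z_{T_0}(M_tx(0))\prec\sqrt n\,T_0^{-3/2}=o(\vartheta R_{T_0})$. Duhamel's formula with $s=t$, together with \eqref{kernel} and continuity, gives the hypothesis at scale $T_0$. The induction ends at $T_*$, where $Y_{T_*}\prec n^{-1/8}$.
\end{proof}

\section{Selection of the limit cycle}

The rest of the proof of Theorem \ref{main} is deterministic. It relies on invariant cones, as in Smith's extension of the Poincar\'e--Bendixson theorem \cite{smith}.

Write $x=\Pi x+w$. The Schur block of $\rho\pm i\omega$ is within $Cr_0=o(\omega)$ of a normal matrix. So the range of $\Pi$ has a complex coordinate $\zeta$ in which $G$ acts as multiplication by $\rho+i\omega$, and $|\Pi x|=(1+o(1))\sqrt{ng}\,|\zeta|$. Measure time in units of $1/g$, and let $\mathcal L=(G-\rho)/g$. Then \eqref{model2} becomes
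\begin{equation}\label{model3}
\dot\zeta=(\beta+i\omega/g)\zeta+F_1(x),\qquad\dot w=(\beta+\mathcal L)w+F_2(x).
\end{equation}
Here $F_1$ and $F_2$ are the two components of $GE/g$, and
\[
\beta=\frac{\rho-\mu}{g}=\beta_0-\frac{1+o(1)}{\sigma}|x|_0^2,\qquad\beta_0=\frac{\rho-1/\sigma}{g},\qquad|x|_0^2=\frac qg.
\]
The derivative of $\beta$ with respect to $|x|_0^2$ is $-(1+o(1))/\sigma$. We use a strong norm and a weak norm:
\[
[w]=n^{1/8}[w]_{T_*},\quad\|x\|=|\zeta|+[w],\qquad|w|_*=\int_0^\infty e^s[e^{s\mathcal L}w]\,ds,\quad\|x\|_*=|\zeta|+|w|_*.
\]

\begin{lemma}\label{normal}
There is $K$ with $n^\eps\le K\prec1$ such that every trajectory eventually stays in $\mathcal B=\{\|x\|\le K\}$, and
\[
\beta_0\le K,\qquad|x|_0\le K\|x\|,\qquad[e^{s\mathcal L}w]\le Ke^{-2s}[w].
\]
With $\eta=n^{-1/50}$, there is a probability density $\nu$ on $(0,\infty)$ such that, for $x\in\mathcal B$,
\[
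|DF_1(x)v|\le\eta\|x\|^2\|v\|,\qquad[e^{s\mathcal L}DF_2(x)v]\le\eta e^{-s}\nu(s)\|x\|^2\|v\|.
\]
\end{lemma}

\begin{proof}
Apply Proposition \ref{lin}(b,c) to each piece $x_S$ and use \eqref{scales}. This shows that $M_t$, for $t\le T_1$, and the matrices $X$ of part (c) have norm $\prec1$ with respect to $[\cdot]$. Hence $\|x\|\prec[x]\prec\|x\|$, and the first group of claims follows from \eqref{scales} and Proposition \ref{descent}.

Write $B=B_{T_*}$. By Lemma \ref{haar}, $|x|_\infty\prec n^{-1/8}\|x\|$, and $n^{1/8}|BE(x)|\prec n^{-1/40}$ on $\mathcal B$. Let $\bar E$ be the Taylor polynomial of $E$ of degree $100$. It is odd and has no linear term. The derivative of $E-\bar E$ has operator norm $O(|x|_\infty^{100})$, which is negligible. So the same bound holds for $\bar E$, and then for each of its homogeneous parts. By polarization,
\[
n^{1/8}|B\,DE(x)v|\prec n^{-1/40}\|x\|^2\|v\|\quad\text{on }\mathcal B.
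\]
Finally, Proposition \ref{lin}(b,c) gives $|\Pi y|\prec n^{-1/8}|By|$ and, for all $t\ge0$,
\[
[e^{t(G-\rho)}(1-\Pi)Gy]_{T_*}\prec e^{-2gt}\big((1+t)^{-1}+g\big)|By|.
\]
The last two claims follow, with $\nu(s)$ proportional to $e^{-s}(1+(g+s)^{-1})$.
\end{proof}

We take $\eps$ so small that $\eta K^{20}\to0$, and put $\eta_1=\eta K^2$. Note that $|w|_*\le K[w]$. Derivatives of norms are right derivatives. The definition of $|\cdot|_*$ shows that any solution of $\dot w=(c(t)+\mathcal L)w+f$ satisfies
\begin{equation}\label{dissip}
\frac{d}{dt}|w|_*\le(c-1)|w|_*-[w]+|f|_*.
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}(i)]
Here $\beta_0\le0$, so $\beta\le-|x|_0^2/2$. On $\mathcal B$,
\[
\frac d{dt}\|x\|_*\le\beta\|x\|_*-[w]+2\eta\|x\|^3.
\]
If $[w]\ge|\zeta|/(4K)$, the last term is at most $10\eta K^3[w]$. Otherwise $|x|_0\ge|\zeta|/2$, so $\beta\|x\|_*\le-|\zeta|^3/8$, while the last term is at most $16\eta|\zeta|^3$. Thus $\|x\|_*$ is a strict Lyapunov function on $\mathcal B$, where every trajectory ends up.
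\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
Now $\beta_0>0$, and so $\sigma=1+o(1)$.

\emph{Step 1: the cone $|w|_*<|\zeta|$ leads to a tube.} In this cone write $\zeta=e^{\ell+i\psi}$, $u=w/|\zeta|$ and $p=F_1/\zeta$. Then
\begin{equation}\label{polar}
\dot\psi=\omega/g+\im p,\qquad\dot\ell=\beta+\re p,\qquad\dot u=\mathcal Lu+F_2/|\zeta|-(\re p)u.
\end{equation}
While the trajectory is in $\mathcal B$, both $|p|$ and $|F_2|_*/|\zeta|$ are at most $\eta_1(1+[u])$. By \eqref{dissip},
\[
\frac d{dt}|u|_*\le-|u|_*-\tfrac12[u]+2\eta_1.
\]
So the trajectory stays in the cone. Integrating this inequality also gives $\int_{t'}^t|p|\le2\eta_1(1+t-t')$. Duhamel's formula then yields
\[
[u(t)]\le2Ke^{-t}[u(0)]+2\eta_1\int_0^t\nu(s)(1+[u(t-s)])\,ds.
\]
Hence $[u(t)]\le3K[u(0)]+3\eta_1$ and $\limsup[u]\le3\eta_1$. Whenever $[u]\le15K\eta_1$, we have
\begin{equation}\label{radial}
|x|_0=(1+o(1))|\zeta|,\qquad\dot\ell=\beta_0-(1+o(1))|\zeta|^2,\qquad\dot\psi=(1+o(1))\omega/g.
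\end{equation}
Consider the compact connected tube
\[
\mathcal K=\{[u]\le4\eta_1,\ \beta_0/2\le|\zeta|^2\le2\beta_0\}.
\]
A trajectory that stays in $\mathcal B$ and meets the cone eventually stays in $\mathcal K$. A trajectory that starts in $\mathcal K$ is of this kind: as long as it is in $\mathcal B$, it keeps $[u]\le15K\eta_1$ and $|\zeta|^2\le2\beta_0$, so it never reaches the boundary of $\mathcal B$.

\emph{Step 2: the tube is attracted by one cycle.} Let $(\hat\psi,\hat\ell,\hat u)$ solve the linearization of \eqref{polar} along a trajectory in $\mathcal K$. Put $D=|\hat\psi|+|\hat\ell|+[\hat u]$. The corresponding variation of $x$ has strong norm at most $C\sqrt{\beta_0}D$. The variation of $\beta$ is
\[
-(2+o(1))|x|_0^2\hat\ell+O\big(K\beta_0(|\hat\psi|+[\hat u])\big).
\]
Lemma \ref{normal} and \eqref{dissip} give
\begin{align*}
\Big|\frac{d\hat\psi}{dt}\Big|&\le C\eta\beta_0D,\\
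\frac d{dt}|\hat\ell|&\le-\tfrac12\beta_0|\hat\ell|+CK\beta_0(|\hat\psi|+[\hat u]),\\
\frac d{dt}|\hat u|_*&\le-|\hat u|_*-[\hat u]+CK\eta\beta_0D.
\end{align*}
Set $N=K^{-4}|\hat\ell|+|\hat u|_*$ and $\alpha=\min(\beta_0,1)/20$, so that $\beta_0\le20K\alpha$. Then
\[
\dot N\le-4\alpha N-\tfrac12[\hat u]+\alpha|\hat\psi|,\qquad\Big|\frac{d\hat\psi}{dt}\Big|\le\frac\alpha2(N+|\hat\psi|)+\tfrac12[\hat u].
\]
So the cone $N\le|\hat\psi|$ is forward invariant, and $\dot N\le-3\alpha N$ outside it.

The initial variations with $\hat\psi(t)=0$ form a hyperplane, and they stay outside this cone on $[0,t]$. Letting $t\to\infty$, we obtain a hyperplane $H(x)$ of variations that decay like $e^{-3\alpha t}$, uniformly in $x$. The vector field is a variation that does not decay, because $\dot\psi$ is bounded below. Thus every $\omega$-limit set in $\mathcal K$ is a hyperbolic set with no equilibrium and no unstable direction.

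We conclude by a classical argument \cite{ho}. Take a recurrent point $y$ of such a set. For a long enough return time, the return map sends a small disc of $y+H(y)$ into itself and is a contraction. So $y$ lies in the open basin of a hyperbolic attracting cycle, and so does the original trajectory. These basins are open, disjoint, and cover the connected set $\mathcal K$. Hence there is only one such cycle.

The flow carries the loop $\{u=0,\ |\zeta|^2=\beta_0\}$ into a tubular neighborhood of the cycle without meeting $\zeta=0$. So $\zeta$ winds once along the cycle. The period and the amplitude now follow from \eqref{radial}, because the time change $\kappa/\sigma$ is $1+o(1)$.

\emph{Step 3: almost every trajectory meets the cone.} Let $\mathcal Z$ be the closed set of points whose forward trajectory stays in $\mathcal B$ and satisfies $|w|_*\ge|\zeta|$ at all times. Every trajectory that is not attracted by the cycle enters $\mathcal Z$ and stays there. It therefore suffices to show that $\mathcal Z$ has measure zero. By Fubini's theorem, it is enough to show that two points $x,\tilde x\in\mathcal Z$ with the same $w$ coincide.

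We factor out the common gain. Put $m=\exp\int_0^t\beta(x)$ and $X=x/m$, and define $\tilde m,\tilde X$ likewise. Then $X$ solves \eqref{model3} with $\beta$ removed and with $F=(F_1,F_2)$ replaced by $F(mX)/m$. By \eqref{dissip} and the inequality $|w|_*\ge|\zeta|$,
\[
\frac d{dt}\|X\|_*\le-\tfrac13\|X\|_*-\tfrac14\|X\|,
\]
and the same holds for $\tilde X$. Set
\[
Y=X-\tilde X,\quad\lambda=|\log(m/\tilde m)|,\quad s_*=\|X\|_*+\|\tilde X\|_*,\quad s_1=\|X\|+\|\tilde X\|.
\]
Suppose that $m\le\tilde m$ at the time considered; the other case is symmetric. Then $m\tilde X\in\mathcal B$ and $ms_*\le2K^2$. Since $\beta$ decreases along rays,
\[
\dot\lambda\le|\beta(m\tilde X)-\beta(mX)|\le CK^3m\|Y\|.
\]
It follows that
\[
\frac d{dt}(\lambda s_*)\le-\tfrac13\lambda s_*-\tfrac14\lambda s_1+CK^5\|Y\|.
\]
Passing through $F(m\tilde X)/m$, Lemma \ref{normal} also gives
\[
\big\|F(mX)/m-F(\tilde m\tilde X)/\tilde m\big\|_*\le2\eta_1\|Y\|+4\eta_1\lambda s_1.
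\]

Now let $\Theta=|\zeta(Y)|-|w(Y)|_*-K^{-6}\lambda s_*$. Combining the last two bounds with \eqref{dissip},
\begin{align*}
\dot\Theta&\ge|w(Y)|_*+[w(Y)]+K^{-6}\big(\tfrac13\lambda s_*+\tfrac14\lambda s_1\big)-(2\eta_1+C/K)\|Y\|-4\eta_1\lambda s_1\\
&\ge\tfrac13(|\zeta(Y)|-\Theta)-\tfrac16|\zeta(Y)|\ \ge\ -\tfrac16\Theta.
\end{align*}
So $\Theta(t)\ge\Theta(0)e^{-t/6}$. But $\Theta(t)\le s_*(t)\le s_*(0)e^{-t/3}$. Hence $\Theta(0)=|\zeta(x)-\zeta(\tilde x)|$ is zero, and $x=\tilde x$.
\end{proof}

\section{Discussion}

The system size resonance of Ref.~\onlinecite{wg} is a property of the nonlinear network, and not only of its linearization. For $\sigma$ close to $1^-$, activity is very likely on the whole range $1\ll n\le(1-\delta)n_c(\sigma)$, and it stops abruptly at $n_c(\sigma)$. The link between linear and global stability assumed there fails for particular matrices, but it holds for typical large ones right up to the instability.

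The resonance is asymptotically one of oscillations, with a period of order $(n\log n)^{1/4}$. By Corollary \ref{cor}, the sizes at which chaos has probability at least $\delta>0$ are bounded uniformly in $\sigma\le1$. In particular, the growing share of chaos seen in the simulations cannot persist for large $n$, even at $\sigma=1$. Our estimates give no useful rate at the simulated sizes, so they do not say whether the chaos seen there is genuine or transient.

Several questions remain. We have treated only Gaussian weights and the hyperbolic tangent. The null set of exceptional initial conditions contains unstable invariant sets that we do not describe. We locate the end of the active range, but not the exact size at which the probability of activity is maximal. Finally, our value of $\eps$ is small, and we do not know how far above $1+n^{-1/2}$ the cycle remains the only attractor. Theorem \ref{main} shows that chaotic attractors with basins of positive volume must typically wait until $\sigma-1$ exceeds the scale of the edge fluctuations by a power of $n$.

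\end{document}
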